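# Cumulative Inheritance without Drowning in Defeasible RDFS

Claude

*Autonomous unpublished manuscript*

## Abstract

Casini and Straccia defined two entailment relations for RDFS graphs with disjointness and defeasible subclass and subproperty triples. Rational Closure (RC) is cumulative, so its conclusions can be written back into a graph without changing any answer, but it suffers from the drowning problem. Their inheritance-based closure recovers drowned conclusions, but it is not cumulative.

We show that the two goals can be reconciled, and that for modular closures this requires giving up some conclusions of RC. Our results concern finite ground graphs that are coherent, i.e., force no class or property to be empty, and closures that preserve coherence.

(i) We define the *override closure* by a least model. It is cumulative, is determined by a ranked model, and passes every uncontested property on to exceptional subclasses. It can be computed in quadratic time, and its entailment problem is NL-complete. (ii) On acyclic, purely defeasible inheritance networks it is the only closure that satisfies four postulates: cumulativity, typicality, invariance under renaming and retraction, and locality. RC satisfies the first three. (iii) Every modular closure that properly extends RC, or the override closure, violates both Cut and Cautious Monotonicity. (iv) Iterating the inheritance-based closure does not make it cumulative, which answers a question of Casini and Straccia.

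## 1. Introduction

*Rational Closure* (RC) [15] is the reference construction for reasoning with defeasible conditionals. Casini and Straccia [6] carried it over to $\rho df_\bot$, an extension of the core of RDFS [16] with disjointness. The following example shows two things one expects from such a logic.

**Example 1.1.** Consider these statements.

1. Mammals are usually furry.
2. Mammals are usually live-bearers.
3. No live-bearer is an egg-layer.
4. Monotremes are mammals, and are usually egg-layers.
5. Swimming mammals are mammals.
6. Platypuses are both monotremes and swimming mammals.

We would like to conclude:

7. Swimming mammals are usually live-bearers.
8. Platypuses are usually egg-layers.
9. Monotremes are usually furry. ∎

The first expectation is *inheritance*: an exception concerning birth should have no effect on fur. RC misses (9), which is an instance of the *drowning problem*.

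The second expectation is *cumulativity*. Triple stores materialise their conclusions, and storing (7) should not change the answer to (8). In path-based inheritance [12] it does, because the platypus then has two incomparable parents with opposite defaults.

RC is cumulative. The inheritance-based closure of [6] derives (9) but is not cumulative, and [6, Remark 4.1] asks whether iterating it helps. The underlying question is older. Lehmann and Magidor proposed that any reasonable closure should contain RC [15, Thesis 5.25]. Lehmann then observed that his lexicographic closure is not cumulative, and suggested that this is inevitable once exceptional subclasses inherit [14, Section 8].

For modular closures of triples, we show that Lehmann's suggestion is a theorem if the closure must contain RC, and is false otherwise. Throughout, graphs are finite, ground and coherent, closures preserve coherence, and defaults of the form "$a$ is usually $a$" are disregarded. Our results are as follows.

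- **Existence.** The *override closure* is cumulative, has a ranked model, and avoids drowning (Theorem 3.2, Propositions 3.3 and 3.4). It covers strict and defeasible triples, cycles, arbitrary disjointness, domains and ranges.
- **Complexity.** The whole closure is computable in time $O(|G|^2)$, the bound given in [6] for monotonic $\rho df_\bot$. For the inheritance completion, [6] gives $O(|G^{def}||G|^4)$. Entailment is NL-complete, and hence parallelisable (Theorem 3.6).
- **Uniqueness.** On acyclic, purely defeasible inheritance networks, exactly one closure satisfies Cumulativity, Typicality, Invariance and Locality (Theorem 4.1). None of these postulates mentions ranks or a specificity order.
- **Maximality.** A modular closure that properly extends RC, or the override closure, loses both halves of cumulativity (Theorem 5.1). Modularity means that names are irrelevant and that triples with new subjects cancel no old conclusion.
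- **Iteration.** The iterated inheritance-based closure is not cumulative (Theorem 5.3).

Section 2 fixes the framework. Section 3 introduces the override closure, Section 4 proves uniqueness, and Section 5 contains the negative results. Sections 6 and 7 discuss related work and conclude. The longer proofs are in the appendices.

## 2. Defeasible $\rho df_\bot$ Graphs

### 2.1. Syntax and Deductive System

We follow [6]. The vocabulary $\{\mathsf{sp},\mathsf{sc},\mathsf{type},\mathsf{dom},\mathsf{range},\bot_c,\bot_p\}$ occurs only in predicate position. All other symbols are *terms*, and we treat literals as URIs. A *graph* $G=G^{str}\cup G^{def}$ is a finite set of strict triples $(s,p,o)$ and of defeasible triples $\langle s,\mathsf{sc},o\rangle$ and $\langle s,\mathsf{sp},o\rangle$. In a defeasible triple, whether premise or conclusion, we require $s\neq o$.

Strict triples are derived by the following rules.

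- **(R1)** $\mathsf{sc}$ and $\mathsf{sp}$ are transitive.
- **(R2)** Instance triples propagate along $\mathsf{sc}$ and $\mathsf{sp}$, and $\mathsf{dom}$ and $\mathsf{range}$ assign types to their subjects and objects.
- **(R3)** $\bot_c$ is symmetric and passes to subclasses, and $(c,\bot_c,c)$ yields every $(c,\bot_c,d)$. The same holds for $\bot_p$ and subproperties.
- **(R4)** Properties with disjoint domains, or disjoint ranges, are disjoint.

To treat classes and properties together, we turn a graph into a single hierarchy.

**Definition 2.1 (Hierarchy).** Each term $t$ gives a *class node* $t^c$, a *property node* $t^p$, and two auxiliary nodes $t^d,t^r$.

- The triples $(s,\mathsf{sc},o)$, $\langle s,\mathsf{sc},o\rangle$ and $(s,\bot_c,o)$ give, for each $x\in\{c,d,r\}$, a *strict link* $s^x\to o^x$, a *default* $s^x\Rightarrow o^x$ and an unordered *declared pair* $s^x\perp o^x$, respectively.
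- The triples with $\mathsf{sp}$ and $\bot_p$ give the same for $x=p$.
- The triple $(s,\mathsf{dom},o)$ gives $s^p\to o^d$, and $(s,\mathsf{range},o)$ gives $s^p\to o^r$.

The three copies of the class hierarchy are isomorphic, and no link leaves any of them. We write a triple as the link or pair it gives between class nodes or between property nodes. We also use the following notation.

- $a\le b$ means that a possibly empty path of strict links leads from $a$ to $b$.
- $a\preceq b$ ($a$ *reaches* $b$) means that a possibly empty path of links of either kind does. The strongly connected component of $a$ is $[a]$.
- $a\mathrel{\#}b$ ($a$ and $b$ are *rivals*) means that $a\le a'$ and $b\le b'$ for some declared pair $a'\perp b'$.
- $a$ *owns* $q$ if, for some $b\in[a]$, either $b\le q$, or $b\Rightarrow o$ and $o\le q$ for some $o$.

Clearly,
$$a\le b\ \text{ and }\ b\mathrel{\#}c\quad\text{imply}\quad a\mathrel{\#}c. \tag{1}$$

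**Lemma 2.1.** *Let $a,b$ be two class nodes or two property nodes. The strict inclusion of $a$ in $b$ is derivable iff a non-empty path of strict links leads from $a$ to $b$. Their disjointness is derivable iff $a\mathrel{\#}b$, $a\mathrel{\#}a$ or $b\mathrel{\#}b$.*

### 2.2. Rational Closure and Coherence

By Lemma 2.1, the ranking of [6, Sections 3.3–3.5] can be described as follows. Let $D_0$ be the set of all defaults. *Level $i$* consists of the strict links and $D_i$. A node is *exceptional at level $i$* if it reaches both members of a declared pair by links of that level. The set $D_{i+1}$ contains the defaults of $D_i$ whose subject is exceptional at level $i$.

The *height* $h(a)$ is the first level at which $a$ is not exceptional, or $\infty$ if there is none. Infinite height means that $a$ is forced to be empty. We call $G$ *coherent* if all heights are finite. Two facts will be used repeatedly.

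- **(H1)** Heights do not increase along links, because a link leaving $a$ belongs to every level up to $h(a)$.
- **(H2)** Adding triples lowers no height, because by induction it can only enlarge each $D_i$.

**Lemma 2.2.** *A graph is coherent iff no node owns nodes $q,r$ (possibly equal) with $q\mathrel{\#}r$.*

**Definition 2.2 (Closure).** A *closure* $\mathsf C$ assigns to each coherent graph $G$ a coherent graph $\mathsf C(G)\supseteq G$ over the same terms, whose strict triples are those derivable from $G^{str}$.

- $\mathsf C$ satisfies *Cut* if $G\subseteq G'\subseteq\mathsf C(G)$ implies $\mathsf C(G')\subseteq\mathsf C(G)$.
- $\mathsf C$ satisfies *Cautious Monotonicity* if $G\subseteq G'\subseteq\mathsf C(G)$ implies $\mathsf C(G)\subseteq\mathsf C(G')$.
- $\mathsf C$ is *cumulative* if it satisfies both.
- $\mathsf C$ is *modular* if it commutes with bijective renamings of terms, and $\mathsf C(G)\subseteq\mathsf C(G')$ whenever $G\subseteq G'$ are coherent and no triple of $G'\setminus G$ has a term of $G$ as its subject.

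The defaults of $\mathsf{RC}(G)$ are the triples $a\Rightarrow q$ such that $a$ reaches $q$ at level $h(a)$. By (H1), everything that $a$ owns in $\mathsf{RC}(G)$ is reached from $a$ at that level in $G$. So $\mathsf{RC}(G)$ is coherent. RC is cumulative [6, Section 3.6].

RC is also modular. Triples with new subjects change neither the links that can be followed from an old node nor the declared pairs among old nodes.

## 3. The Override Closure

### 3.1. Semantics

RC gives each class one number, its height. We give it one number for each property it might inherit, and compare the numbers of rivals only.

**Definition 3.1 (Strength model).** A *weighting* is a map $v$ from nodes to $\mathbb N$ such that $q\le r$ implies $v(q)\le v(r)$. It *accepts* $q$ if $v(q)>0$ and $v(q)>v(r)$ for every rival $r$ of $q$.

A *strength model* of $G$ assigns a weighting $v_a$ to each node $a$ so that:

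- **(M1)** if $a\preceq b$, then $v_b\le v_a$ pointwise;
- **(M2)** $v_a$ accepts $a$, and accepts every $q$ with $a\Rightarrow q$.

The nodes accepted by a weighting include no two rivals. By (1), they are closed upwards under $\le$. Hence, in a strength model, $v_a$ accepts everything that $a$ owns.

**Definition 3.2 (Chain).** A *chain* is a non-empty sequence $(a_1,q_1),\dots,(a_k,q_k)$ in which each $a_i$ owns $q_i$, and
$$a_{i+1}\preceq a_i,\qquad q_{i+1}\mathrel{\#}q_i\qquad(1\le i<k).$$
It is a chain *for* $(a,q)$ if $a\preceq a_k$ and $q_k\le q$. We call the $a_i$ its *owners*.

A chain thus records a history of exceptions, each overriding the previous one. In a coherent graph, consecutive owners lie in different components by Lemma 2.2, so chains have bounded length.

The *strength* $s_a(q)$ is the greatest length of a chain for $(a,q)$, or $0$ if there is none. Since $q$ owns itself, $s_a(q)>0$ iff $a\preceq q$.

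**Theorem 3.1.** *A graph has a strength model iff it is coherent. In that case $s$ is its pointwise least strength model.*

*Proof.* If a model exists, no node owns two rivals, and Lemma 2.2 gives coherence.

Let $G$ be coherent. Each $s_a$ is a weighting, and (M1) holds, by Definition 3.2. Suppose that $a$ owns $q$ and $r\mathrel{\#}q$. By (1), every chain for $(a,r)$ can be extended by the pair $(a,q)$. So $s_a(q)>s_a(r)$. As $s_a(q)>0$, (M2) holds.

Finally, take any model $v$ and any chain for $(a,q)$. Then $v_{a_1}(q_1)\ge1$ and
$$v_{a_{i+1}}(q_{i+1})>v_{a_{i+1}}(q_i)\ge v_{a_i}(q_i).$$
Therefore $v_a(q)\ge v_{a_k}(q_k)\ge k$. ∎

**Definition 3.3 (Override closure).** A node $a$ *accepts* $q$ if $s_a$ does. The *override closure* $\mathsf{OC}(G)$ consists of the derivable strict triples and the defeasible triples $a\Rightarrow q$ such that $a$ accepts $q$.

**Example 3.1 (Example 1.1 cont.).** For mammals and swimming mammals, *live-bearer* has strength 1 and *egg-layer* has strength 0. For monotremes and platypuses the strengths are 1 and 2. *Furry* has strength 1 for all four classes and has no rival. So (7), (8) and (9) are entailed. Storing them changes no strength. ∎

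### 3.2. Structural Properties

**Theorem 3.2.** *$\mathsf{OC}$ is a modular, cumulative closure. In particular, it is idempotent.*

*Proof.* Let $G\subseteq G'\subseteq\mathsf{OC}(G)$. By Lemma 2.1 and coherence, each new strict link runs parallel to a strict path, and each new declared pair consists of rivals. Each new default runs parallel to a path. So $\le$, $\preceq$ and $\#$ are the same in $G$ and $G'$.

The strength models of $G'$ are therefore those models of $G$ that satisfy (M2) for the new defaults. The least model of $G$ is one of them. By Theorem 3.1, $G'$ is coherent and has the same least model. Hence $\mathsf{OC}(G')=\mathsf{OC}(G)$.

A chain for $(a,q)$ involves only nodes reached from $a$, so modularity follows as for RC. ∎

The override closure also stays within the ranked semantics of [6, Section 3.2]. There, a strict triple holds if it holds in all interpretations of finite rank. A default $\langle a,\mathsf{sc},q\rangle$ holds if $(a,\mathsf{sc},q)$ holds in the lowest of these interpretations that falsify $(a,\bot_c,a)$. Properties are treated likewise.

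**Proposition 3.3.** *For every coherent $G$ there is a ranked interpretation that satisfies, among the triples over the terms of $G$, exactly those of $\mathsf{OC}(G)$.*

### 3.3. Inheritance

The *attribute* of a class $q$ is its connected component under $\#$ among the class nodes. For classes $a,q$, let $G[a,q]$ consist of:

- the $\bot_c$ triples between members of the attribute of $q$;
- the strict and defeasible $\mathsf{sc}$ triples that lie on a walk of links from $a$ to a member of that attribute.

A *parent* of $a$ is the target of a link leaving $a$.

**Proposition 3.4 (No drowning).** *Let $G$ be coherent.*

1. *If $a$ reaches $q$ and reaches no rival of $q$, then $a$ accepts $q$.*
2. *Suppose that $a$ lies on no cycle and is not a rival of $q$. If some parent of $a$ accepts $q$, and every parent either accepts $q$ or reaches no rival of $q$, then $a$ accepts $q$.*
3. *For classes $a\ne q$, the triple $a\Rightarrow q$ is in $\mathsf{OC}(G)$ iff it is in $\mathsf{OC}(G[a,q])$.*

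Item 2 applies however exceptional $a$ is in other respects. When there is only one conflict, it is resolved exactly as in RC.

**Proposition 3.5.** *Let $G$ be a coherent graph of strict and defeasible $\mathsf{sc}$ triples and one declared pair of classes $a\perp b$. If $q\le a$ or $q\le b$, then $\mathsf{OC}(G)$ and $\mathsf{RC}(G)$ contain the same defaults with object $q$.*

**Remark 3.1.** Suppose that every live-bearer has a womb, and that nothing is declared disjoint from having a womb. Then OC infers that monotremes usually have a womb. This is a cost of the requirements themselves. Right Weakening gives that mammals usually have a womb. Once this default is stored, monotremes inherit it, since its object has no rival. Cut then transfers the conclusion to the original graph.

### 3.4. Decision Procedure and Computational Complexity

**Procedure** $\mathtt{Strengths}(G)$

**Input:** a coherent graph $G$. **Output:** its least strength model.

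Process each component $K$ after all other components that it reaches:

1. Let $v$ be the pointwise maximum of $s_b$ over the parents $b\notin K$ of members of $K$.
2. For each node $o$, let $t(o):=\max\{v(r)\mid r\mathrel{\#}o\}$.
3. For $a\in K$ and each $q$, let $s_a(q)$ be the maximum of $v(q)$ and all $t(o)+1$ such that $a$ owns $o$ and $o\le q$.

Empty maxima are $0$.

**Theorem 3.6.** *For coherent $G$, the graph $\mathsf{OC}(G)$ can be computed in time $O(|G|^2)$. Deciding whether a defeasible triple belongs to it is NL-complete, and hence in $\mathrm{NC}^2$. Coherence can be tested within the same upper bounds.*

## 4. Uniqueness on Inheritance Networks

Many incompatible theories of inheritance have been proposed on the strength of examples [18]. We now show that four postulates leave just one.

**Definition 4.1 (Network).** A *network* is a coherent graph of defeasible $\mathsf{sc}$ triples and $\bot_c$ triples, the latter stated in both directions, such that:

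- the links form no cycle;
- every class has at most one rival, and does not reach it.

This covers the acyclic nets of [12] in which no node has contradictory direct links. A negative link from $c$ to $a$ is written $c\Rightarrow\bar a$, with $a\perp\bar a$.

A network $H\subseteq G$ is a *retract* of $G$ if some map $\mu$ from the terms of $G$ to those of $H$ has the following properties. It fixes the terms of $H$, and it sends each triple of $G$ to a triple of $H$, except that it may identify the two ends of a link.

This notion comes from RDF. If the terms outside $H$ were blank nodes and inclusion were reflexive, then $G$ and $H$ would be equivalent graphs.

We consider the following postulates, in which all graphs are networks.

- **Cumulativity**, as in Definition 2.2.
- **Typicality.** (a) If $G$ has no disjointness triple, then $p\Rightarrow q$ is in $\mathsf C(G)$ iff $p$ reaches $q$. (b) If $p$ occurs only in the triple $p\Rightarrow c$, and $c\Rightarrow q$ is in $G$, then $p\Rightarrow q$ is in $\mathsf C(G)$.
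- **Invariance.** $\mathsf C$ commutes with bijective renamings. If $H$ is a retract of $G$, then $\mathsf C(G)$ and $\mathsf C(H)$ contain the same defaults between terms of $H$.
- **Locality.** $p\Rightarrow q$ is in $\mathsf C(G)$ iff it is in $\mathsf C(G[p,q])$.

**Theorem 4.1 (Uniqueness).** *A closure defined on networks satisfies Cumulativity, Typicality, Invariance and Locality iff it coincides with $\mathsf{OC}$ on networks.*

The theorem is the conjunction of three lemmas.

**Lemma 4.2.** *On networks, $\mathsf{OC}$ satisfies the four postulates, and $\mathsf{RC}$ satisfies the first three.*

**Lemma 4.3.** *If $\mathsf C$ satisfies the four postulates, then $\mathsf{OC}(G)\subseteq\mathsf C(G)$ for every network $G$.*

**Lemma 4.4.** *If $\mathsf C$ satisfies the four postulates, then $\mathsf C(G)\subseteq\mathsf{OC}(G)$ for every network $G$.*

Lemma 4.3 explains why the lengths of chains matter. Once the uncontested conclusions are stored, the relevant part of the network retracts onto a longest chain of the winning side.

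## 5. The Limits of Cumulative Extensions

### 5.1. Maximality

We return to arbitrary coherent graphs.

**Theorem 5.1 (Maximality).** *Let $\mathsf B$ be $\mathsf{RC}$ or $\mathsf{OC}$. Let $\mathsf C$ be a modular closure with $\mathsf B(G)\subseteq\mathsf C(G)$ for every coherent $G$. If $\mathsf C$ satisfies Cut, or satisfies Cautious Monotonicity, then $\mathsf C=\mathsf B$.*

The idea is that storing any additional conclusion raises some height or strength. New subclasses can detect the increase and turn it into two contradictory conclusions.

**Corollary 5.2.** *A modular closure that contains $\mathsf{RC}$ and derives (9) in Example 1.1 satisfies neither Cut nor Cautious Monotonicity.*

In particular, OC must omit some conclusions of RC. The next example shows one.

**Example 5.1.** Let $E$ have the declared pairs $e\perp\bar e$ and $y\perp\bar y$, and the links
$$u_2\to u_1\to u_0,\quad w\to u_2,\quad w\to n,\quad v\to b,\quad x\to w,\quad x\to v,$$
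$$u_0\Rightarrow e,\quad u_1\Rightarrow\bar e,\quad u_2\Rightarrow e,\quad u_2\Rightarrow y,\quad n\Rightarrow\bar y,\quad b\Rightarrow y,\quad v\Rightarrow\bar y.$$
The parents $u_2$ and $n$ of $w$ disagree about $y$. RC concludes $w\Rightarrow y$, because the unrelated conflict about $e$ gives $u_2$ height 2. OC sees a tie, since $s_w(y)=s_w(\bar y)=1$. ∎

### 5.2. Iterating the Inheritance-Based Closure

We recall the construction of [6, Section 4.1]. Close $G^{str}$ under derivation, and view every triple as an edge from its subject to its object. Let $\Delta_{p,q}$ be the set of defeasible triples on paths from $p$ to $q$. The graph $G_{in}$ adds to $G$ each $p\Rightarrow q$ that belongs to $\mathsf{RC}(G^{str}\cup\Delta_{p,q})$. Then $\mathsf{Cl}_{in}(G)=\mathsf{RC}(G_{in})$.

Let $\mathsf{Cl}_{in}^{\omega}(G)$ be the fixed point reached by iterating $\mathsf{Cl}_{in}$.

**Theorem 5.3.** *$\mathsf{Cl}_{in}^{\omega}$ satisfies neither Cut nor Cautious Monotonicity. Both fail for $E$ and $E\cup\{w\Rightarrow y\}$.*

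## 6. Related Work

The closest work is [6], from which we take the language, the ranked semantics and the problem. The idea of applying RC locally is due to Casini and Straccia [5, 6]. By Propositions 3.4 and 3.5, OC on networks is a form of that idea. It discards the disjointness triples of other attributes and omits the final global application of RC. Their recent work on DL-Lite [7] concerns RC itself.

The usual remedies for drowning strengthen RC. They include the lexicographic [14], relevant [4], skeptical [9] and multipreference [10] closures. Lehmann's failures of cumulativity [14, Examples 9 and 10] concern one such construction, whereas Theorem 5.1 covers every modular one on triples. These remedies can also be expensive: lexicographic entailment is $\mathrm{P}^{\mathrm{NP}}$-complete for Horn conditionals [8]. The dependence of inductive inference on syntax is studied for propositional bases in [11]. The logic of overriding in [2] avoids drowning without building on ranked models.

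In the theory of inheritance networks, cumulativity is called *stability*. The skeptical theory of Horty, Thomason and Touretzky [12] is not stable under the addition of derived links between classes. Boutilier [3] proposed a stable theory based on conditional logic and minimal models, so stability as such is not new. We know of no earlier counterpart of Theorems 4.1 and 5.1.

Several ingredients of OC have precedents. Least rankings come from System Z [17] and RC. Accepting a conclusion when its support is stronger than that of its opposite is the argumentative inference of [1]. Separate preferences for separate aspects underlie the multipreference semantics (see [10]). Counting alternations and merging the counts by maximum is used for replicated sets [19].

## 7. Brief Conclusions

**Contribution.** On coherent ground $\rho df_\bot$ graphs, inheritance without drowning is compatible with cumulativity, within the quadratic bound known for the monotonic logic. The resulting closure is maximal among modular cumulative closures, and on networks it is determined by four postulates. No modular cumulative closure properly extends RC, and iteration does not repair the inheritance-based closure.

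**Future Work.** We have proved uniqueness only for networks. Postulates that determine OC in the presence of strict links and arbitrary disjointness remain to be found. Our construction also relies on conflicts being binary and on defaults having atomic subjects, and we make no claim for languages with conjunction. Defeasible reasoning about individuals is a natural next step.

## Appendix A. Proofs for Section 2

**Proof of Lemma 2.1.** The vocabulary occurs only in predicate position. Hence no rule produces a $\mathsf{dom}$ or $\mathsf{range}$ triple, inclusions arise only from (R1), and disjointness arises only from (R3) and (R4). This proves the first claim.

Write $aRb$ if $a\mathrel{\#}b$, $a\mathrel{\#}a$ or $b\mathrel{\#}b$. The relation $R$ is symmetric and contains the declared pairs. By (1), $c\le a$ and $aRb$ imply $cRb$. Also, $aRa$ implies $aRb$ for every $b$. If two properties have $R$-related domains or ranges, their links to the auxiliary nodes make them $R$-related. So $R$ contains every derivable disjointness.

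Conversely, (R3) carries a declared pair down strict paths within one copy of the hierarchy, and (R4) carries it across domain and range links. So $a\mathrel{\#}b$ implies that the disjointness of $a$ and $b$ is derivable. The other two cases then follow by (R3). ∎

**Proof of Lemma 2.2.** Suppose that $a$ owns two rivals. If $D_i$ contains all defaults with subject in $[a]$, then every member of $[a]$ is exceptional at level $i$, so $D_{i+1}$ contains them too. By induction, $h(a)=\infty$.

Conversely, suppose that some height is infinite. Choose $a$ of infinite height such that every node of infinite height reached from $a$ lies in $[a]$. Take $i$ with $D_i=D_{i+1}$. All subjects of defaults in $D_i$ have infinite height.

At level $i$ there are paths from $a$ to both members of a declared pair. Every default on these paths has its subject in $[a]$. So $a$ owns both members. ∎

## Appendix B. Proofs for Section 3

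**Proof of Proposition 3.3.** List the components of class nodes, and then those of property nodes, each after all other listed components that it reaches. For a component $K$, let $T_K$ be the set of nodes that its members accept. Let $H_K$ be $G^{str}$ together with the following strict triples:

- $a\to q$, for each $a\Rightarrow q$ in $\mathsf{OC}(G)$ with $a\in K$;
- $b\perp b$, for each node $b\notin T_K$ of the same sort as $K$;
- $b\perp b$, for each property $b$, if $K$ consists of classes.

Let $I_K$ be the canonical model of $H_K$, which satisfies exactly the derivable triples [6, Section 2.3]. We build all these models over one domain, namely the terms of $G$ and the vocabulary, each counted as both a class and a property.

Rank the $I_K$ in the order of the list. Give the next rank to the canonical model of $G^{str}$, unless it already occurs. Give rank $\infty$ to all other interpretations. The strict triples that hold are then exactly those derivable from $G^{str}$.

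Let $a\in K$. Paths from $a$ in $H_K$ stay inside $T_K$, which contains no declared pair of $H_K$. By Lemma 2.1, $I_K$ falsifies $a\perp a$.

Every earlier $I_L$ satisfies $a\perp a$. Indeed, either $L$ has the sort of $a$ and does not reach it, or $L$ consists of classes and $a$ is a property. So the $I_K$ are distinct, and $I_K$ is the unique lowest interpretation falsifying $a\perp a$. For $q\ne a$ of the same sort, it satisfies $a\to q$ iff $q\in T_K$. ∎

**Proof of Proposition 3.4.** Item 1 holds because $s_a$ is positive exactly on the nodes that $a$ reaches.

For item 2, no parent $b$ is a rival of $q$. Otherwise $b$, which accepts and reaches itself, would violate both alternatives. Every node that $a$ owns is $a$ itself or lies $\le$-above a parent. So, by (1), $a$ owns no rival of $q$.

Let $r\mathrel{\#}q$ and $s_a(r)>0$. A longest chain for $(a,r)$ ends in a rival of $q$, so its last owner is not $a$. It is therefore a chain for $(b,r)$ for some parent $b$. This parent reaches $r$, and hence accepts $q$. Thus
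$$s_a(r)=s_b(r)<s_b(q)\le s_a(q).$$
Finally, $s_a(q)>0$ because some parent accepts $q$.

For item 3, if $a$ does not reach $q$, neither closure contains the triple. If $a$ reaches $q$ and $q$ has no rival, both do.

In the remaining case, let $r$ belong to the attribute of $q$, and take a chain for $(a,r)$. By (1), its last node $q_k$ belongs to the attribute. Hence so do all the $q_i$, and so do the members of the declared pairs that witness $q_{i+1}\mathrel{\#}q_i$. Every link witnessing a condition of Definition 3.2 lies on a walk from $a$ to $r$ or to one of these nodes.

So the chain survives in $G[a,q]$, and $s_a(r)$ is the same in both graphs. For the same reason, every rival of $q$ that $a$ reaches remains a rival of $q$. Acceptance of $q$ is therefore unchanged. ∎

**Proof of Proposition 3.5.** By coherence, the rivals of a node $q\le a$ are exactly the nodes $r\le b$, and symmetrically. Put $m(c)=\min(s_c(a),s_c(b))$. This number does not increase along links.

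We show by induction on $i$ that $h(c)\ge i$ iff $m(c)\ge i$. The case $i=0$ is trivial. Assume the statement for $i$, so that $D_i$ consists of the defaults whose subject $d$ has $m(d)\ge i$. We claim that, for $m(c)\ge i$ and $q\le a$,
$$c\text{ reaches }q\text{ at level }i\quad\text{iff}\quad s_c(q)\ge i+1. \tag{2}$$

Given such a path, let $d$ be the subject of its last default, or $c$ if it has none. Then $d$ owns $q$ and $s_d(b)\ge i$. So $s_c(q)\ge s_d(q)\ge i+1$.

Conversely, let $d$ be the last owner of a chain for $(c,q)$ of length at least $i+1$. Then $m(d)\ge i$, and the same holds for every node that reaches $d$. So the path from $c$ through $[d]$ to $q$ belongs to level $i$. This proves (2).

The symmetric claim holds for $q\le b$. Taking $q=a$ and $q=b$ completes the induction, so $h=m$.

Now let $q\le a$. By (2), RC concludes $c\Rightarrow q$ iff $s_c(q)>m(c)$. As $s_c(q)\le s_c(a)$, this is equivalent to $s_c(q)>s_c(b)$, which says that $c$ accepts $q$. ∎

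**Proof of Theorem 3.6.** Consider a chain for $(a,q)$ with $a\in K$. By coherence, only its last owner can lie in $K$. If it does not, the chain is counted by $v(q)$. If it does, the chain is counted by $t(q_k)+1$. Conversely, each positive value in step 3 is the length of a chain for $(a,q)$. So $\mathtt{Strengths}$ is correct.

The hierarchy has size $O(|G|)$. Step 1 costs $O(|G|)$ for each link. Since $v$ is a weighting, $t(o)$ is the maximum of $v(r')$ over the declared pairs $o'\perp r'$ with $o\le o'$. The nodes owned by $K$ are found by one search. Steps 2 and 3 then each need one pass over the strict links, with strict cycles contracted.

The total time is thus $O(|G|^2)$. The derivable strict triples are computed within the same bound [6, Section 3.7].

The relations $\le$, $\preceq$, $\#$ and ownership are in NL. Hence so is "$s_a(q)\ge k$": guess the chain pair by pair, keeping only the current pair and a counter bounded by the number of nodes.

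Now $a$ accepts $q$ iff, for some $k\ge1$, we have $s_a(q)\ge k$ and no rival $r$ of $q$ has $s_a(r)\ge k$. This is in NL, because NL is closed under complement [13]. Without disjointness triples the problem is directed reachability, so it is NL-hard.

By Lemma 2.2, coherence means that no component owns both members of a declared pair. This can be tested within both bounds. ∎

## Appendix C. Proofs for Section 4

In a network, a class owns just itself and its parents.

**Proof of Lemma 4.2.** For OC, Cumulativity is Theorem 3.2. Typicality and Locality follow from Proposition 3.4 and the fact that only reachable nodes are accepted. Invariance under renaming is clear.

Let $\mu$ retract $G$ onto $H$. It preserves $\preceq$, $\#$ and ownership, so it sends chains to chains of the same length. Hence $s^G_p(r)\le s^H_{\mu(p)}(\mu(r))$. On the terms of $H$ we also have $s^H\le s^G$, so the strengths agree there.

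Let $p,q$ be terms of $H$. Each rival $r$ of $q$ in $G$ is sent to a rival of $q$ in $H$ that is at least as strong at $p$. Each rival in $H$ is a rival in $G$. So $p$ accepts $q$ in $G$ iff it does in $H$.

RC is cumulative and clearly satisfies Typicality (a). In the situation of (b), we have $h(p)=h(c)$, and both defaults belong to that level.

For Invariance of RC, an induction on $i$ shows that $\mu$ sends paths of level $i$ in $G$ to paths of level $i$ in $H$, and so preserves exceptionality. With (H2), heights agree on the terms of $H$, and so does reachability at each level. ∎

The next two proofs share a reduction. If $q$ has no rival, then $G[p,q]$ has no disjointness triple. By Locality and Typicality (a),
$$p\Rightarrow q\in\mathsf C(G)\quad\text{iff}\quad p\preceq q\quad\text{iff}\quad p\Rightarrow q\in\mathsf{OC}(G). \tag{3}$$

It remains to consider triples $p\Rightarrow a$ where $a$ has a rival $b$. By Locality for both closures, we may assume $G=G[p,a]$. If $p$ does not occur in this graph, neither closure contains the triple. The same holds for $p=b$, by coherence.

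Call the classes other than $a,b$ *inner*. We may thus assume that $p$ is inner and reaches every inner class. No inner class has a rival. By Definition 4.1, no link leaves $a$ or $b$. Write
$$\sigma(c)=(s_c(a),s_c(b)),$$
and order these pairs componentwise.

**Proof of Lemma 4.3.** Suppose that $k=s_p(a)>s_p(b)$. If $p\Rightarrow a$ is in $G$, we are done, so assume it is not. The triple $p\Rightarrow b$ is not in $G$ either, since $p$ accepts $a$.

*A longest chain.* Take a chain $(c_1,q_1),\dots,(c_k,q_k)$ for $(p,a)$. Then $q_k=a$, and the $q_i$ alternate between $a$ and $b$.

An owner equal to $a$ or $b$ can occur only as $c_1$. In that case, replace it by the last inner class on a path to it from $c_2$, or from $p$ if $k=1$. Now all $c_i$ are inner and $c_i\Rightarrow q_i$ is in $G$. By coherence and acyclicity, $p,c_k,\dots,c_1$ are distinct.

At $c_j$, the strength of $q_j$ is exactly $j$, since otherwise we could lengthen the chain. The strength of the rival of $q_j$ is at least $j-1$ because of the chain, and less than $j$ by (M2). So
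$$\sigma(c_j)=\begin{cases}(j,\,j-1)&\text{if }q_j=a,\\(j-1,\,j)&\text{if }q_j=b.\end{cases}$$

*Storing uncontested conclusions.* Let $G'$ be $G$ together with all $c\Rightarrow d$ for distinct inner classes $c\preceq d$. This is a network. By (3) and Cumulativity, $\mathsf C(G')=\mathsf C(G)$.

Let $H\subseteq G'$ consist of the disjointness triples and the defaults
$$p\Rightarrow c_i,\qquad c_i\Rightarrow c_j\ \ (i>j),\qquad c_i\Rightarrow q_i.$$

*The retraction.* For an inner class $c\ne p$, let $j(c)$ be the least $j$ with $\sigma(c)\le\sigma(c_j)$. It exists because $\sigma(c)\le\sigma(p)\le(k,k-1)=\sigma(c_k)$.

Let $\mu(c)=c_{j(c)}$, and let $\mu$ fix $p$, $a$ and $b$. Since $j(c_i)=i$, the map fixes all terms of $H$. No link of $G'$ enters $p$, so there are four kinds of link to check.

- A link from $p$ leads to an inner class, and is sent to some $p\Rightarrow c_i$.
- For a link $c\Rightarrow d$ between other inner classes, we have $\sigma(d)\le\sigma(c)$, so $j(d)\le j(c)$. The link is collapsed or sent to a link of $H$.
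- For a link $c\Rightarrow a$, let $m=s_c(a)$, so that $s_c(b)<m\le k$. If $q_m=a$, then $j(c)=m$. Otherwise $m<k$ and $j(c)=m+1$. In both cases $q_{j(c)}=a$, so the link is sent into $H$.
- For a link $c\Rightarrow b$, let $m=s_c(b)$, so that $s_c(a)<m\le k-1$. The same argument gives $q_{j(c)}=b$.

Hence $H$ is a retract of $G'$.

*Conclusion.* Obtain $H_0$ from $H$ by deleting $p\Rightarrow c_i$ for all $i<k$. By (3) and Cumulativity, $\mathsf C(H)=\mathsf C(H_0)$.

In $H_0$ the class $p$ occurs only in $p\Rightarrow c_k$, and $c_k\Rightarrow a$ is present. Typicality (b) gives $p\Rightarrow a\in\mathsf C(H_0)=\mathsf C(H)$. By Invariance, $p\Rightarrow a\in\mathsf C(G')=\mathsf C(G)$. ∎

**Proof of Lemma 4.4.** Suppose that $p\Rightarrow a\in\mathsf C(G)$, although $s_p(a)\le s_p(b)$. Put $m=s_p(b)$.

Let $G_1,G_2$ be copies of $G$ with disjoint sets of inner classes, where $a$ and $b$ are interchanged in $G_2$. Let $p_1,p_2$ be the copies of $p$. With a new class $x$, form the network
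$$F=G_1\cup G_2\cup\{x\Rightarrow p_1,\ x\Rightarrow p_2\}.$$
Then $F[p_1,a]=G_1$ and $F[p_2,b]=G_2$. By Locality and renaming, $\mathsf C(F)$ contains $p_1\Rightarrow a$ and $p_2\Rightarrow b$.

The graph $F_1=F\cup\{p_1\Rightarrow a\}$ is contained in $\mathsf C(F)$. So it is coherent, and hence a network. In $F_1$ the class $p_1$ owns $a$ and does not own $b$, so $\sigma(p_1)=(m+1,m)$. Both components of $\sigma(p_2)$ are at most $m$.

As $x$ owns neither $a$ nor $b$, we get $\sigma(x)=(m+1,m)$. Lemma 4.3 gives $x\Rightarrow a\in\mathsf C(F_1)=\mathsf C(F)$.

Symmetrically, $x\Rightarrow b\in\mathsf C(F)$. This contradicts the coherence of $\mathsf C(F)$. ∎

## Appendix D. Proofs for Section 5

**Proof of Theorem 5.1.** Suppose that $\delta=(p\Rightarrow q)$ lies in $\mathsf C(G)\setminus\mathsf B(G)$. Then $G^\delta=G\cup\{\delta\}$ is coherent. Also $p\not\le q$, since otherwise $\delta\in\mathsf B(G)$. Define
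$$\begin{aligned}
\ell&=h_G(p)+1,&\ell'&=h_{G^\delta}(p)+2&&\text{if }\mathsf B=\mathsf{RC},\\
\ell&=s^G_p(q)+1,&\ell'&=s^{G^\delta}_p(q)+1&&\text{if }\mathsf B=\mathsf{OC}.
\end{aligned}$$
In both cases $\ell'>\ell$. For RC this follows from (H2). For OC, adding $\delta$ lowers no strength and makes $p$ accept $q$, so it must raise $s_p(q)$.

*The construction.* Take copies $G_1,G_2$ of $G$ with disjoint sets of terms, and let $\delta_i=(p_i\Rightarrow q_i)$ be the copies of $\delta$. Put $n=\ell+2$. Let $F$ be $G_1\cup G_2$ together with the triples below. They are class triples or property triples according to the sort of $\delta$, and all terms other than $p_i,q_i$ are new.
$$\begin{aligned}
&u_i\to p_i,\quad u_i\Rightarrow y_i,\quad y_i\perp q_i,\quad x\to u_i\quad(i=1,2),\qquad y_1\perp y_2,\\
&x'\to x,\quad x'\Rightarrow z,\quad z\perp y_1,\\
&v_j\Rightarrow e_j\quad(1\le j\le n),\qquad v_{j+1}\to v_j,\quad e_{j+1}\perp e_j\quad(1\le j<n),\\
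&w\to x',\quad w\to v_n,\quad z\perp e_n.
\end{aligned}$$
In each triple, the subject is written first.

Let $F'=F\cup\{\delta_1,\delta_2,x\Rightarrow y_1\}$. Since $p_i\not\le q_i$, no new node owns $q_1$ or $q_2$. Each new node owns at most one of $y_1,y_2,z,e_1,\dots,e_n$. Since $G^\delta$ is coherent, Lemma 2.2 shows that $F'$ and its subgraphs are coherent.

We claim:

- **(a)** $x\Rightarrow y_i\in\mathsf B(F\cup\{\delta_i\})$ for $i=1,2$;
- **(b)** $w\Rightarrow e_n\in\mathsf B(F)$;
- **(c)** $w\Rightarrow z\in\mathsf B(F')$.

*The claims for RC.* By (H1), the height of a new node is at least the greatest height of its parents. At any higher level it reaches only nodes that it owns, so it is not exceptional there. Its height therefore exceeds that greatest height by at most one. In particular, induction gives $h(v_j)=j-1$, so $h(v_n)=\ell+1$.

Without $\delta_i$, the node $p_i$ does not reach $q_i$ at level $h(p_i)$. So $h(u_i)=h(p_i)=\ell-1$. With $\delta_i$, the node $u_i$ reaches both $q_i$ and $y_i$ at level $h(p_i)$. So $h(u_i)=h(p_i)+1=\ell'-1$.

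In $F\cup\{\delta_i\}$, the only default that can be followed from $x$ at level $\ell'-1$ is $u_i\Rightarrow y_i$. So $h(x)=\ell'-1$, and (a) holds.

In $F$, the node $x$ reaches $y_1$ and $y_2$ at level $\ell-1$. So $h(x)=\ell$. At level $\ell$ the node $x'$ does not reach $y_1$, so $h(x')=\ell<h(v_n)$. Thus $h(w)=h(v_n)$, and (b) holds.

In $F'$ we similarly have $h(x)=\ell'$. At that level $x'$ reaches both $z$ and $y_1$, so $h(x')=\ell'+1>h(v_n)$. Thus $h(w)=h(x')$, and (c) holds.

*The claims for OC.* The rivals of $y_i$ that $u_i$ reaches are all $\le q_i$, and no new node owns any of them. Hence
$$s_{u_i}(y_i)=s_{p_i}(q_i)+1.$$
This equals $\ell$ without $\delta_i$ and $\ell'$ with it. At $x$, the nodes $\le q_i$ still have strength at most $s_{p_i}(q_i)$.

In $F\cup\{\delta_i\}$, the node $x$ gives strength $\ell'$ to $y_i$, strength $\ell$ to $y_{3-i}$, and strength $0$ to $z$. So (a) holds.

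We have $s_x(y_1)=\ell$ in $F$. In $F'$ we have $s_x(y_1)=\ell'+1$, because $x$ owns $y_1$ and $s_x(y_2)=\ell'$. The only rival of $z$ that $x'$ reaches is $y_1$. Hence $s_w(z)=s_w(y_1)+1$, which equals $\ell+1$ in $F$ and $\ell'+2$ in $F'$.

In both graphs, $s_w(e_n)=\ell+2$ and $s_w(e_{n-1})=\ell+1$. Since $\ell+1<\ell+2<\ell'+2$, claims (b) and (c) follow.

*Cut fails.* By modularity, $\delta_1,\delta_2\in\mathsf C(F)$. By (a) and Cut, $\mathsf C(F)$ would contain both $x\Rightarrow y_1$ and $x\Rightarrow y_2$. This contradicts its coherence.

*Cautious Monotonicity fails.* It would give $\mathsf C(F)\subseteq\mathsf C(F\cup\{\delta_1\})$. The latter graph would then contain $\delta_2$, and by (a) it contains $x\Rightarrow y_1$. So it would contain $F'$, and a second application would give
$$\mathsf C(F)\subseteq\mathsf C(F\cup\{\delta_1\})\subseteq\mathsf C(F').$$
By (b) and (c), $\mathsf C(F')$ would contain both $w\Rightarrow e_n$ and $w\Rightarrow z$. This contradicts its coherence. ∎

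**Proof of Theorem 5.3.** Let $E'=E\cup\{w\Rightarrow y\}$.

*All iterates are coherent.* Call a graph *plain* if it is coherent, has the same derivable strict triples as $E$, and has only defaults that run parallel to paths of links in $E$. Both $E$ and $E'$ are plain.

In a plain graph $H$, no link leaves $e,\bar e,y,\bar y$, and no strict link enters them. Hence $\Delta_{c,y}=\Delta_{c,\bar y}$ for every class $c$.

If $H_{in}$ contained both $c\Rightarrow y$ and $c\Rightarrow\bar y$, then both would belong to the RC of the coherent graph $H^{str}\cup\Delta_{c,y}$. This is impossible, and the same holds for $e,\bar e$. By Lemma 2.2, $H_{in}$ is plain, and so is its RC. By induction, all iterates from $E$ and $E'$ are coherent.

In the two computations below we omit defaults that run parallel to strict paths. They affect neither heights nor reachability at any level.

*The closure of $E$.* The set $\Delta_{x,\bar y}$ consists of the four defaults with object $y$ or $\bar y$. Of these, only $v\Rightarrow\bar y$ survives to level 1. So $x\Rightarrow\bar y$ is added.

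The two defaults in $\Delta_{w,y}$ both disappear at level 1, so nothing about $y$ is added for $w$. Altogether,
$$E_{in}=E\cup\{w\Rightarrow e,\ x\Rightarrow e,\ x\Rightarrow\bar y\}.$$
In this graph $h(w)=h(u_2)=2$. So $\mathsf{Cl}_{in}(E)$ contains $w\Rightarrow y$ as well as $x\Rightarrow\bar y$. In particular, $E\subseteq E'\subseteq\mathsf{Cl}^\omega_{in}(E)$.

*The closure of $E'$.* Now both $w\Rightarrow y$ and $v\Rightarrow\bar y$ survive to level 1 in the local graph for $x$ and $y$, and neither survives to level 2. So nothing about $y$ is added for $x$, and
$$E'_{in}=E'\cup\{w\Rightarrow e,\ x\Rightarrow e\}.$$
In this graph $h(v)=1$ and $h(x)=h(w)=2$. So $\mathsf{Cl}_{in}(E')$ contains $x\Rightarrow y$.

Thus $\mathsf{Cl}^\omega_{in}(E)$ contains $x\Rightarrow\bar y$, and $\mathsf{Cl}^\omega_{in}(E')$ contains $x\Rightarrow y$. Both graphs are coherent, so neither contains the other. ∎
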